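\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\POW}{\mathcal{P}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ourtitle}{How Many Allocations Does a Randomization Test Need?}
\allowdisplaybreaks

\title{\ourtitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the power that a two-arm experiment on $n$ subjects can guarantee when its design has $R$ mirrored pairs of allocations. The treatment effect is additive and the allocation is the only source of randomness. The guarantee must hold, at a given signal-to-noise ratio, for every fixed unobserved component of bounded kurtosis. For fixed $R/n\ge1$ and large $n$, we prove that the smallest shortfall from normal-theory power, over all designs and all exact tests of no effect, is of order $n/R$. Thus a small fixed shortfall $\varepsilon$ requires order $n/\varepsilon$ allocations, and this many suffice. The rate is attained by a new exact test on a design with unequal allocation probabilities. Equal probabilities cost at most a logarithmic factor.

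The usual difference-in-means test has shortfall at most of order $\sqrt{n/R}$ on a random subset of complete randomization. We prove that no design improves this order, provided the level and the signal-to-noise ratio satisfy an explicit inequality. The inequality holds for every ratio when the level is below $0.0227$, and for all large ratios at every level. In these cases the difference in means needs order $n/\varepsilon^2$ allocations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our aim is to find how many allocations a treatment-control experiment must be able to produce for an exact test to be powerful. A practitioner who optimizes a design, or who draws from a prepared list of acceptable allocations, restricts this number. The level of the randomization test survives any such restriction. Its power may not.

\citet{KASK} singled out the number $R$ of allocation pairs and the correlations among allocations as drivers of power. In their model the unobserved component of the response is a fixed vector. To compute power they average over a normal approximation for its imbalances and assume a common absolute correlation. They recommend a few thousand nearly uncorrelated allocations. They also consider Hadamard matrices and the Gold and Kasami codes, and expect little gain from such constructions once $R$ is much larger than $n$. We keep their fixed-vector model, drop both simplifications, and ask what power can be guaranteed.

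Most earlier work on power with few allocations concerns averages. The theory of Monte Carlo tests averages over the sampled allocations \citep{Dwass,Jockel,Cha}. \citet{KH} and \citet{Koning} show that well-chosen subgroups can outperform random subsets when the errors are random and group invariant. Closest to our question, \citet{KK} use first and second assignment moments to describe when a nonuniform permutation test has optimal local power under independent, identically distributed errors. Worst-case and tail analyses of designs have mostly concerned estimation error \citep{Wu,Kapelner,NS,SDT}. We know of no earlier determination of the best guaranteed power for a given number of allocations.

We find this power up to constants in the shortfall, for fixed $R/n$ and large $n$. The answer is governed by $R/n$, and it can depend on the test statistic. Section~\ref{sec:formulation} defines the criterion. Section~\ref{sec:results} gives the results and constructs a rate-optimal test. Section~\ref{sec:example} works out an example and Section~\ref{sec:discussion} discusses implications and limitations. Formal statements and proofs are in the Appendix.

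\section{Formulation}\label{sec:formulation}

Let $n$ be even. An \emph{allocation} is a vector $w\in\{-1,+1\}^n$, which we identify with the unit vector $u=w/\sqrt n$. A \emph{design} is a distribution $\mu$ for $u$ with the mirror property $\mu(u)=\mu(-u)$. It has \emph{size} $R$ if it is supported on at most $R$ mirrored pairs. We allow unequal probabilities and unequal arm sizes, although the designs we construct have equal arms. The balanced complete randomization design (BCRD) is uniform on the allocations with equal arms.

The response is
\begin{equation}\label{eq:model}
y=\beta w+X\beta_x+z,
\end{equation}
where the covariate matrix $X$ and the unobserved component $z$ are fixed. A \emph{test} is a measurable function $\psi(u,y)\in[0,1]$ giving the probability of rejection. Fix $\alpha\in(0,1/2)$. The test is \emph{exact} if
\begin{equation}\label{eq:exact}
\int\psi(u,y)\,d\mu(u)\le\alpha\qquad\text{for every }y\in\R^n.
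\end{equation}
This says that its level under $\beta=0$ is at most $\alpha$ whatever $z$ may be. A randomization test with any statistic is exact. The \emph{difference-in-means test} rejects when $\mu\{u':u'\cdot y\ge u\cdot y\}\le\alpha$. The power of a test is
\[
\POW=\int\psi\big(u,\sqrt n\beta u+X\beta_x+z\big)\,d\mu(u).
\]
For the difference in means and a uniform design, this is the power conditional on $z$ and on the set of allocations from which \citet{KASK} start.

Write $|z|_p=(n^{-1}\sum_i|z_i|^p)^{1/p}$ and $q=\Phi^{-1}(1-\alpha)$. Fix a signal-to-noise ratio $\gamma>0$ and a kurtosis bound $K>3$, and let $\Zc=\{z\ne0:|z|_4^4\le K|z|_2^4\}$. A normal-theory calculation promises power $\Phi(\gamma-q)$. Our criterion is the \emph{shortfall} of the guaranteed power from this promise,
\begin{equation}\label{eq:shortfall}
\Delta=\Phi(\gamma-q)-\inf\big\{\POW: z\in\Zc,\ \sqrt n\beta\ge\gamma|z|_2,\ \beta_x=0\big\}.
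\end{equation}
Setting $\beta_x=0$ isolates the effect of the number of allocations. Lower bounds on $\Delta$ remain true when $\beta_x$ is unknown, and our rate-optimal test handles every $\beta_x$. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha,\gamma,K$ and may change from line to line.

\section{Results}\label{sec:results}

We begin with a limit on what any experimenter can do. For every design of size $R$ and every exact test,
\begin{equation}\label{eq:anylower}
\Delta\ge c\min\{1,n/R\}-Cn^{-1/3}.
\end{equation}
In particular, no design guarantees appreciably more than $\Phi(\gamma-q)$. The proof perturbs a normal prior on $z$ by a polynomial built from the design itself (Theorem~\ref{thm:anylower}).

We next construct a design and a test that attain this rate. Fix an integer $J\ge4/\alpha$. Let $U_1,\dots,U_J$ be $n\times n$ matrices whose rows are independent BCRD draws of $u$. \emph{Group} $j$ consists of the rows of $U_j$ and their mirrors. The design selects group $j$ with probability
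\begin{equation}\label{eq:weights}
p_j=\frac{2(J-j)+1}{J^2}
\end{equation}
and then selects an allocation uniformly from that group. Its size is $R=Jn$.

The test rests on the following trade. A group loses power when its reference distribution departs from the normal. That departure is visible in the data. We use it to transform the responses in a way that raises the signal-to-noise ratio in all later groups.

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Let $\chi_1,\chi_2,\dots$ list the $2(J^2+1)$ functions $\chi(J|x|-i)$ and $1-\chi(J|x|-i)$, $0\le i\le J^2$. With $N$ standard normal, let $f_k$ be the bounded solution of Stein's equation
\begin{equation}\label{eq:stein}
f_k'(x)-xf_k(x)=\chi_k(x)-\E\chi_k(N).
\end{equation}
For a group $j$ and a vector $s\in\R^n$, define
\[
e_k=\frac1n\sum_{u\text{ row of }U_j}\chi_k(u\cdot s)-\E\chi_k(N),\qquad
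\pi_k=\frac{\exp(J^2e_k)}{\sum_l\exp(J^2e_l)},\qquad
\theta=\sum_k\pi_ke_k.
\]
Thus $\theta$ is a smooth measure of the largest departure from normality. With functions applied to each coordinate, put
\begin{equation}\label{eq:step}
f=\frac{\theta}{800}\sum_k\pi_kf_k,\qquad M_j(s)=s+U_j^\top f(U_js).
\end{equation}
Let $y^\circ$ be the residual of $y$ after projection on the columns of $X$. If $y^\circ=0$, do not reject. Otherwise compute
\begin{equation}\label{eq:recursion}
s_1=\frac{y^\circ}{|y^\circ|_2},\qquad s_{j+1}=\frac{M_j(s_j)}{|M_j(s_j)|_2}.
\end{equation}
If the allocation $u$ that was run lies in group $j$, the \emph{corrected test} rejects when
\begin{itemize}
\item[(i)] at most a fraction $\alpha-1/J$ of the $u'$ in group $j$ have $u'\cdot s_j\ge u\cdot s_j$, or
\item[(ii)] $u\cdot s_1\ge10\sqrt J$.
\end{itemize}
Rule (ii) serves only to cover very large effects.

For each fixed $J$ and all large $n$, all but a fraction $1/n$ of the choices of $U_1,\dots,U_J$ make this test exact and give
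\begin{equation}\label{eq:anyupper}
\Delta\le C/J=Cn/R
\end{equation}
(Theorem~\ref{thm:anyupper}). The guarantee needs no kurtosis bound. It holds for every $\beta_x$ when $X$ has rank $o(n)$, and neither the design nor the test depends on $\gamma$. With equal probabilities in place of Equation~\ref{eq:weights}, the bound is $C(\log J)/J$. The mechanism is that a departure $\theta$ costs its own group at most $C\theta$ in power and multiplies the signal-to-noise ratio of each later group by at least $1+c\theta^2$.

The principle that non-normality can be turned into efficiency goes back to \citet{CS}. The recursion resembles iterative Gaussianization \citep{CG} and Stein variational gradient descent \citep{LW}, which were developed for density estimation and sampling.

We now turn to the difference in means. With $R$ independent BCRD draws and their mirrors it has, with high probability,
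\begin{equation}\label{eq:dmupper}
\Delta\le C\big(\sqrt{n/R}+n^{-1/2}\big)
\end{equation}
(Theorem~\ref{thm:dmupper}). One might hope that a well-chosen code would close the gap between Equations~\ref{eq:anyupper} and \ref{eq:dmupper}. Suppose that
\begin{equation}\label{eq:condition}
\gamma^2-3q\gamma+3q^2-3>0.
\end{equation}
Then for every design of size $R$, the difference-in-means test has
\begin{equation}\label{eq:dmlower}
\Delta\ge c\min\{1,\sqrt{n/R}\}-Cn^{-1/3}
\end{equation}
(Theorem~\ref{thm:dmlower}). Equation~\ref{eq:condition} says that a little excess kurtosis in the reference distribution lowers power. It holds for every $\gamma$ if $q>2$, and so if $\alpha<0.0227$. At every level it holds for $\gamma\ge3q+2$. At $\alpha=0.05$ it holds when the promised power is below $43\%$ or above $97\%$.

Together these bounds answer the question in our title. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large even $n$, the least size $R$ that permits $\Delta\le\varepsilon$ satisfies
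\begin{align*}
c\,n/\varepsilon&\le R\le C\,n/\varepsilon&&\text{if any exact test may be used},\\
c\,n/\varepsilon^2&\le R\le C\,n/\varepsilon^2&&\text{for the difference in means, under Equation~\ref{eq:condition}}.
\end{align*}

\section{An Example}\label{sec:example}

Uncorrelated allocations can have high average power and almost no guaranteed power. Let $u_1,\dots,u_R$, with $R=n-1$, be the balanced rows of a normalized Hadamard matrix. Use them and their mirrors with equal probabilities. For normal $z$, the average power of the difference in means tends to $\Phi(\gamma-q)$. This is the case of zero correlation in \citet{KASK}.

Now suppose $\gamma<(2\alpha)^{-1/2}$ and $k=\lfloor2\alpha R\rfloor\ge1$. Take $z=t\sum_{j\le k}\pm u_j$ with $t=\sqrt{n/k}>\gamma$, and take $\sqrt n\beta=\gamma$. Then $|z|_2=1$. Random signs give $\E|z|_4^4\le3$, so some choice of signs puts $z$ in $\Zc$.

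A run $\pm u_i$ with $i>k$ has statistic $\gamma$ and is beaten by $k$ allocations, so its $p$-value exceeds $\alpha$. Half of the other $2k$ runs have the negative statistic $\gamma-t$. The power is therefore at most $k/(2R)\le\alpha$. At $\alpha=0.05$ and $\gamma=3$, the promise is $91\%$ and the guarantee is at most $5\%$.

\section{Discussion}\label{sec:discussion}

When the unobserved component is treated as fixed, the relevant size of a design is the number of allocations per subject. No fixed number of allocations gives a small shortfall at every sample size, whatever the statistic. Under Equation~\ref{eq:condition}, our results also confirm the expectation of \citet{KASK} about codes, in the worst-case sense. For fixed $R/n$ and large $n$, no code improves the shortfall of the difference in means over that of a random subset by more than a constant factor. A change of statistic improves its order.

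These statements concern the worst $z$ for a given list of allocations. If the list is drawn at random and power is averaged over that draw, the theory of Monte Carlo tests applies instead. Our criterion is the relevant one when the list is determined by the covariates, or when a guarantee is wanted for the list actually used.

\subsection{Further Research}

We have not proved Equation~\ref{eq:dmlower} when Equation~\ref{eq:condition} fails, as it does at $\alpha=0.05$ and $80\%$ power. There our bounds place the best shortfall of the difference in means between the orders $n/R$ and $\sqrt{n/R}$. The results for general exact tests have no such restriction.

Our analysis of the corrected test requires $n$ to be very large relative to $J$. We have not tuned its constants or simulated it, so it establishes a rate and is not yet a practical recommendation. We claim its exactness only for the sharp null $\beta=0$. It remains to find the best constants, to treat $J$ growing like a power of $n$, and to decide whether equal probabilities really cost a logarithm.

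\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Technical Results and Proofs for ``\ourtitle''}

The table collects the notation shared by the proofs.

\begin{center}
\begin{tabular}{ll}
\hline
Expression & Description\\ \hline
$\phi,\ \Phi,\ N$ & Standard normal density, CDF and random variable\\
$H_k$ & Hermite polynomials, $H_2(x)=x^2-1$, $H_3(x)=x^3-3x$\\
$\|\cdot\|,\ \|\cdot\|_\op$ & Root sum of squares of all entries; operator norm\\
$\|T\|_{(a)}$ & Operator norm of a tensor as a matrix with $a$ row indices\\
$\Sigma=\int uu^\top d\mu$ & Covariance of the design, with trace one\\
$\rho=\|\Sigma\|$ & Root mean square of the correlations $u\cdot u'$\\
$\kappa$ & $e^{\gamma q-\gamma^2/2}=\phi(q-\gamma)/\phi(q)$\\
$h(x)$ & $\kappa\ind{x>q}-\ind{x>q-\gamma}$\\
$h_k=\E[h(N)H_k(N)]$ & $\phi(q-\gamma)\{H_{k-1}(q)-H_{k-1}(q-\gamma)\}$ for $k\ge1$\\ \hline
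\end{tabular}
\end{center}

Note that $h_2=\gamma\phi(q-\gamma)>0$, and that Equation~\ref{eq:condition} is equivalent to $h_4>0$. We use Wick's formula, the equivalence of moments of Gaussian polynomials of bounded degree \citep{Janson}, and the Gaussian Poincar\'e inequality $\Var F(Z)\le\E\|\nabla F(Z)\|^2$. For nets and the Hoeffding and Hanson--Wright inequalities, see \citet{Vershynin}. By enlarging $C$, we may always assume that $n$ is large.

Three simple facts recur. First, suppose a random $z$ satisfies $z\in\Zc$ and $|z|_2\le g/\gamma$ except with probability $p$. Equation~\ref{eq:shortfall} then gives
\begin{equation}\label{eq:average}
\E\int\psi(u,z+gu)\,d\mu\ge\Phi(\gamma-q)-\Delta-p.
\end{equation}
Second, suppose $\E\psi(u,z+gu)=\E[\psi(u,z)L_u]$ for each $u$. Equation~\ref{eq:exact} gives the Neyman--Pearson bound
\begin{equation}\label{eq:NP}
\E\int\psi(u,z+gu)\,d\mu\le k\alpha+\int\E(L_u-k)_+\,d\mu\qquad(k>0).
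\end{equation}
Third, contract all indices of four copies of a symmetric tensor $T$ of order $d$, with no copy contracted with itself. If copies 1 and 2 share $a$ indices, then so do copies 3 and 4. For $1\le a\le d-1$,
\begin{equation}\label{eq:four}
|\text{contraction}|\le\|T\|_{(a)}^2\|T\|^2.
\end{equation}
Indeed, let $F$ be $T$ viewed as a matrix with $a$ row indices. The contraction is the inner product of $F^\top F$ with a rearrangement of itself, and $\|F^\top F\|\le\|F\|_\op\|F\|$.

\begin{theorem}\label{thm:anylower}
For every design of size $R$ and every exact test, $\Delta\ge c\min\{1,n/R\}-Cn^{-1/3}$.
\end{theorem}

\begin{proof}
Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $2/n$. By Lemma~\ref{lem:spectrum} we may assume $\tr(P\Sigma)\ge1/2$. The even part of $h$ is bounded and has $h_2\ne0$, so it is not a polynomial. We can therefore fix an even $d\ge4$ with $h_d\ne0$.

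\emph{The prior.} Put $T=\int(Pu)^{\otimes d}d\mu$, so that $\|T\|^2=\iint(u^\top Pu')^d\,d\mu\,d\mu$. Keeping only the terms $u=u'$ and using the Cauchy--Schwarz and Jensen inequalities gives the lower bound in
\begin{equation}\label{eq:Tnorm}
\frac{2^{-d}}{2R}\le\frac1{2R}\Big(\int\|Pu\|^d\,d\mu\Big)^2\le\|T\|^2\le\iint(u^\top Pu')^2\,d\mu\,d\mu=\|P\Sigma P\|^2\le\frac2n.
\end{equation}
Every tensor $A$ of order $a\ge1$ satisfies
\begin{equation}\label{eq:slot}
\int\langle A,(Pu)^{\otimes a}\rangle^2d\mu\le\int\|A(Pu,\cdot)\|^2d\mu\le\frac2n\|A\|^2.
\end{equation}
By Cauchy--Schwarz, $\|T\|_{(a)}\le2/n$ for $1\le a\le d-1$.

Let $\tau\in(0,1/2]$ be a small constant and $t=\tau n\operatorname{sign}(h_d)$. For independent standard normal vectors $Z_0,\dots,Z_{d-1}$, define
\[
z=z^0+v,\qquad z^0=d^{-1/2}\sum_{i=0}^{d-1}Z_i,\qquad v=v(Z_1,\dots,Z_{d-1})=t\,T(Z_1,\dots,Z_{d-1},\cdot).
\]
Let $\omega=\E|v|_2^2=\tau^2n\|T\|^2\le2\tau^2$. The constants below do not depend on $\tau$.

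\emph{The prior is concentrated on the admissible set.} We have
\[
z^0\cdot v=td^{-1/2}\sum_{i=0}^{d-1}\int(Pu\cdot Z_i)\prod_{l=1}^{d-1}(Pu\cdot Z_l)\,d\mu.
\]
Each integrand is linear in at least $d-2\ge2$ of the independent vectors. It has mean zero, and its values at $u$ and $u'$ have covariance at most $3(u^\top Pu')^2$. Hence $z^0\cdot v$ has mean zero and variance at most $Ct^2/n\le Cn$.

By Wick's formula, $\Var\|v\|^2$ is $t^4$ times a sum of $3^{d-1}-1$ contractions covered by Equation~\ref{eq:four}. It is thus at most $Ct^4n^{-2}\|T\|^2\le Cn$. So $|z|_2^2$ has mean $1+\omega$ and variance at most $C/n$.

Also $\E v_i^2\le t^2\|T\|_{(1)}^2\le1$, so $\E v_i^4\le C\E v_i^2$ and $\E|v|_4^4\le C\omega$. Since $K>3$, Markov's and Chebyshev's inequalities give $z\in\Zc$ except with probability $C(\omega+1/n)$. Equation~\ref{eq:average} therefore holds with
\[
g=\gamma(1+\omega+n^{-1/3}),\qquad p\le C(\omega+n^{-1/3}).
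\]

\emph{A likelihood ratio.} Fix $u$. Put $\bar u=gu/\sqrt d$ and
\[
v_u=v(Z_1,\dots,Z_{d-1})-v(Z_1-\bar u,\dots,Z_{d-1}-\bar u).
\]
Consider the measure under which $Z_i-\bar u$ for $i\ge1$ and $Z_0-\bar u+\sqrt d\,v_u$ are independent standard normal vectors. Substitution shows that under this measure $z$ has its original law shifted by $gu$. The density of the measure is
\[
L_u=\exp(g\xi-g^2/2+W),\qquad\xi=u\cdot z^0,\qquad W=-\sqrt d\,v_u\cdot(Z_0-\bar u)-\tfrac d2\|v_u\|^2.
\]
Let $\nu_u=|t|\,\|T(u,\cdot)\|\le1$. Every term in the multilinear expansion of $v_u$ has $u$ in at least one slot of $T$. Hence $\E\|v_u\|^2\le C\nu_u^2$ and $\E W^2\le C\nu_u^2$. Equation~\ref{eq:slot} gives $\int\nu_u^2\,d\mu\le2\omega$.

\emph{Expansion of the power bound.} Take $k=e^{gq-g^2/2}$ in Equation~\ref{eq:NP} and let $\ell(x)=\min\{e^x,1\}$. Then
\[
\E(L_u-k)_+=1-k\,\E\ell\big(g(\xi-q)+W\big).
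\]
The function $\ell$ is 1-Lipschitz and $\ell'(x)=\ell(x)-\ind{x\ge0}$, so
\[
|\ell(x+W)-\ell(x)-W\ell'(x)|\le W^2/2+|W|\ind{|x|\le|W|}.
\]
At $x=g(\xi-q)$ the right side has mean at most $C\nu_u^2$, as we now check. On $|\xi-q|>1$ the last term is at most $W^2/g$. For the remaining case, expand $W$ in Hermite polynomials of $\xi$, with coefficients independent of $\xi$. This gives $|W|\le W^*$ on $|\xi-q|\le1$, where $W^*$ is independent of $\xi$ and $\E W^{*2}\le C\E W^2$. As $\xi$ has a bounded density, $\E[W^*\ind{g|\xi-q|\le W^*}]\le C\E W^{*2}$.

It follows that
\begin{equation}\label{eq:expansion}
k\alpha+\E(L_u-k)_+=\Phi(g-q)-\widetilde\E[W\ind{\xi<q}]+O(\nu_u^2),
\end{equation}
where under $\widetilde\E$ all the $Z_i-\bar u$ are independent standard normal vectors. The quadratic part of $W$ contributes $O(\nu_u^2)$. For the other part, put $\xi_i=u\cdot(Z_i-\bar u)$, so that $\xi-g=d^{-1/2}\sum_i\xi_i$. By multilinearity,
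\[
\widetilde\E[v_u\cdot(Z_0-\bar u)\mid\xi_0,\dots,\xi_{d-1}]
=t\,T(u,\dots,u)\,\xi_0\Big\{\prod_{i=1}^{d-1}\Big(\xi_i+\frac g{\sqrt d}\Big)-\prod_{i=1}^{d-1}\xi_i\Big\}.
\]
Given $\xi$, a product of $r+1$ distinct $\xi_i$ has mean $d^{-(r+1)/2}H_{r+1}(\xi-g)$. Moreover $\E[H_{r+1}(N)\ind{N<x}]=-H_r(x)\phi(x)$ and
\[
\sum_{r=0}^{d-2}\binom{d-1}{r}g^{d-1-r}H_r(q-g)=H_{d-1}(q)-H_{d-1}(q-g).
\]
Writing $h_d(g)$ for $h_d$ with $g$ in place of $\gamma$, we obtain
\[
\widetilde\E[W\ind{\xi<q}]=d^{(1-d)/2}h_d(g)\,t\,T(u,\dots,u)+O(\nu_u^2).
\]
For small $\tau$ and large $n$ we have $h_d(g)/h_d\ge1/2$. Also $\int T(u,\dots,u)\,d\mu=\|T\|^2$. Integrating Equation~\ref{eq:expansion} and comparing Equations~\ref{eq:average} and \ref{eq:NP} yields
\[
\Delta\ge(c\tau-C\tau^2)\,n\|T\|^2-Cn^{-1/3}.
\]
Choose $\tau$ small and apply Equation~\ref{eq:Tnorm}.
\end{proof}

\begin{lemma}\label{lem:spectrum}
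Let $m$ be the sum of the eigenvalues of $\Sigma$ that exceed $2/n$. Every exact test has $\Delta\ge cm-Cn^{-1/3}$.
\end{lemma}

\begin{proof}
The projection $P'$ onto the corresponding eigenspaces has rank at most $nm/2$, and $\int\|P'u\|^2d\mu=m$. Let $z$ be centered normal with covariance $I+\tau P'$, where $\tau\le1/3$ and $3(1+\tau)^2<K$. Then $1\le\E|z|_2^2\le1+\tau m/2$ and $\E|z|_4^4\le3(1+\tau)^2$. Both $|z|_2^2$ and $|z|_4^4$ have variance at most $C/n$ by the Poincar\'e inequality. So Equation~\ref{eq:average} holds with $g^2=\gamma^2(1+\tau m/2+n^{-1/3})$ and $p\le Cn^{-1/3}$.

The likelihood ratio for the shift $gu$ has the law of $\exp(\sqrt{s_u}N-s_u/2)$, where $s_u=g^2\{1-\tau\|P'u\|^2/(1+\tau)\}$. The function $\Lambda(s)=\E(e^{\sqrt sN-s/2}-\kappa)_+$ is smooth with positive derivative on $s>0$, and $\kappa\alpha+\Lambda(\gamma^2)=\Phi(\gamma-q)$. Furthermore
\[
\int(s_u-\gamma^2)\,d\mu\le\gamma^2(n^{-1/3}-\tau m/4),\qquad
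\int(s_u-\gamma^2)^2d\mu\le C(\tau^2m+n^{-2/3}).
\]
Apply Equation~\ref{eq:NP} with $k=\kappa$, expand $\Lambda$ at $\gamma^2$, and take $\tau$ to be a small constant.
\end{proof}

\begin{theorem}\label{thm:anyupper}
For each integer $J\ge4/\alpha$ there are $n_J$ and $c_J>0$ with the following property. For even $n\ge n_J$, with probability at least $1-1/n$ over $U_1,\dots,U_J$, the corrected test is exact and
\[
\POW\ge\Phi(\gamma-q)-C/J
\]
for all $X$ of rank at most $c_Jn$, all $\beta_x$, all $z\in\R^n$ and all $\beta>0$ with $\sqrt n\beta\ge\gamma|z|_2$. If $p_j=1/J$ is used in place of Equation~\ref{eq:weights}, the same holds with $C(\log J)/J$ in place of $C/J$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:response}, with $\zeta\le1/2$ chosen below as a function of $J$. On this event the groups are disjoint and $\|U_j\|_\op\le10$. For any $y$, rule (i) holds for at most a fraction $\alpha-1/J$ of each group. Rule (ii) holds for at most a fraction $1/J$, since $|U_js_1|_2\le10$. The test is therefore exact.

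\emph{The gain from one correction.} The solution of Equation~\ref{eq:stein} is
\[
f_k(x)=\phi(x)^{-1}\int_{-\infty}^x\{\chi_k(r)-\E\chi_k(N)\}\phi(r)\,dr.
\]
It satisfies $|f_k(x)|\le\Phi(-|x|)/\phi(x)\le2$. Far out on either side it is a multiple of this Mills ratio, so its derivatives are bounded. The numbers $e_k\in[-1,1]$ come in pairs of opposite sign. Hence $0\le\theta\le1$, and the usual entropy bound for exponential weights gives
\begin{equation}\label{eq:softmax}
\theta\ge\max_k|e_k|-\frac{\log(2J^2+2)}{J^2}.
\end{equation}

For $|s|_2=1$, define
\[
\lambda_j(s)=\frac{1+n^{-1}\sum_uf'(u\cdot s)}{|M_j(s)|_2},
\]
where the sum is over the rows of $U_j$. Put $b=n^{-1}\sum_u(u\cdot s)f(u\cdot s)$. Since $|f|\le\theta/400$, both $|b|$ and $|U_j^\top f(U_js)|_2$ are at most $\theta/40$. In particular $|M_j(s)|_2\ge1/2$, so the recursion is well defined. By Equation~\ref{eq:stein}, the numerator of $\lambda_j$ is $1+b+\theta^2/800$. The squared denominator is at most $1+2b+\theta^2/1600$. Thus
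\begin{equation}\label{eq:gain}
\lambda_j(s)^2\ge\frac{(1+b)^2+\theta^2/800}{(1+b)^2+\theta^2/1600}\ge1+\frac{\theta^2}{4000}.
\end{equation}

\emph{Large effects.} Let $\Pi$ project onto the columns of $X$, and put $x=z-\Pi z$ and $g=\sqrt n\beta$. The run $u$ produces $y^\circ=x+g(u-\Pi u)$. The rows of $U_j$ satisfy $\sum_u\|\Pi u\|^2\le100\operatorname{rank}X$. With $c_J=\zeta^2/(100J)$, all but a fraction $1/J$ of each group therefore have $\|\Pi u\|\le\zeta$. If $x=0$, these runs satisfy (ii) for large $n$. Otherwise rescale so that $|x|_2=1$, which gives $g\ge\gamma$.

Let $\Gamma=80\sqrt J$ and suppose $g\ge\Gamma$. All but a fraction $2/J$ of the runs have both $\|\Pi u\|\le\zeta$ and $u\cdot x\ge-10\sqrt J$. For these runs,
\[
u\cdot s_1\ge\frac{g/2}{1+g/\sqrt n}\ge\frac{\min\{g,\sqrt n\}}4\ge10\sqrt J.
\]
So $\POW\ge1-2/J$, and we may assume $\gamma\le g\le\Gamma$.

\emph{Power within a group.} Write $s_j(\cdot)$ for Equation~\ref{eq:recursion} as a function of its starting vector. Let $\theta_j$ be the value of $\theta$ for group $j$ at $s_j(x)$, and let $a_j=\prod_{i<j}\lambda_i(s_i(x))$. These numbers do not depend on the run. By Equation~\ref{eq:gain}, $a_j$ is nondecreasing and
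\begin{equation}\label{eq:aj}
a_j\ge1+c\sum_{i<j}\theta_i^2.
\end{equation}
Let $F_j(r)$ be the fraction of group $j$ with $u\cdot s_j(x)\ge r$. This distribution is symmetric, with second moment at most $100$. Bracketing indicators between the functions $\chi_k$ and using Equation~\ref{eq:softmax} gives
\begin{equation}\label{eq:kolm}
\sup_r|F_j(r)-\Phi(-r)|\le\theta_j+C/J.
\end{equation}

For small enough $\zeta$, parts (b) and (c) of Lemma~\ref{lem:response} show that all but a fraction $2/J$ of the runs in group $j$ satisfy
\[
u\cdot s_j(y^\circ)\ge u\cdot s_j(x)+\gamma a_j-1/J.
\]
By part (b), $\|s_j(y^\circ)-s_j(x)\|\le C_J\Gamma$ for every run. So for large $n$, at most a fraction $1/J$ of the reference values $u'\cdot s_j(y^\circ)$ differ from $u'\cdot s_j(x)$ by more than $1/J$. Let $\POW_j$ be the power given group $j$. Rule (i) now shows that
\[
F_j(r)\le\alpha-2/J\quad\Longrightarrow\quad\POW_j\ge F_j(r-\gamma a_j+2/J)-2/J.
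\]

We use this twice. If $\theta_j+1/J$ is below a small constant, Equation~\ref{eq:kolm} allows $r=q+C(\theta_j+1/J)$, and so
\begin{equation}\label{eq:groupone}
\POW_j\ge\Phi(\gamma a_j-q)-C(\theta_j+1/J).
\end{equation}
Otherwise this bound is trivial for large $C$. Next, Chebyshev's inequality allows $r=10\sqrt{2/\alpha}$, and also gives $F_j(-r')\ge1-100/r'^2$ for $r'>0$. Hence there is a constant $a^*>1$ such that
\begin{equation}\label{eq:grouptwo}
\POW_j\ge\Phi(\gamma-q)+c-2/J\qquad\text{whenever }a_j\ge a^*.
\end{equation}

\emph{Summing over groups.} Put $\bar\theta_j=\theta_j\ind{a_j<a^*}$. Equation~\ref{eq:aj} gives $\sum_j\bar\theta_j^2\le C$. Use Equations~\ref{eq:aj} and \ref{eq:groupone} when $a_j<a^*$, and Equation~\ref{eq:grouptwo} otherwise. In both cases
\[
\POW_j-\Phi(\gamma-q)\ge c\sum_{i<j}\bar\theta_i^2-C(\bar\theta_j+1/J).
\]
Let $t_j=\sum_{i>j}p_i$. Averaging over groups and minimizing each quadratic in $\bar\theta_j$ gives
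\[
\POW-\Phi(\gamma-q)\ge\sum_j\big(ct_j\bar\theta_j^2-Cp_j\bar\theta_j\big)-\frac CJ
\ge-C\Big(\sum_{j<J}\frac{p_j^2}{t_j}+p_J+\frac1J\Big).
\]
Under Equation~\ref{eq:weights} we have $t_j=(J-j)^2/J^2$, so $p_j^2/t_j\le9/J^2$ for $j<J$. Under equal probabilities, $p_j^2/t_j=1/\{J(J-j)\}$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:response}
Fix $J$ and $\Gamma=80\sqrt J$. There is $C_J$ such that, for each $\zeta\in(0,1)$ and all even $n$ large enough in terms of $J$ and $\zeta$, the following hold with probability at least $1-1/n$, simultaneously for all $j$ and all $x$ with $|x|_2=1$.
\begin{itemize}
\item[(a)] The $2Jn$ allocations are distinct and $\|U_j\|_\op\le10$.
\item[(b)] The map $s_j$ is $C_J$-Lipschitz on the Euclidean ball of radius $\Gamma$ about $x$.
\item[(c)] With $a_j=\prod_{i<j}\lambda_i(s_i(x))$, all but $2\sqrt n$ allocations $u$ in group $j$ satisfy
\[
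|u\cdot s_j(x+gu)-u\cdot s_j(x)-ga_j|\le C_J\zeta\qquad\text{for all }0\le g\le\Gamma.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) A BCRD draw can be generated by a uniform random pairing followed by independent signs within pairs. Hence $\E e^{u\cdot v}\le e^{\|v\|^2/n}$ for every $v$. For unit vectors $v,v'$, the probability that $v'^\top U_jv>5$ is then at most $e^{-25n/4}$. A union bound over two $1/4$-nets, each of size at most $9^n$, gives $\|U_j\|_\op\le10$ except with exponentially small probability. A repeated allocation is also exponentially unlikely.

(b) Write $M_j(s)=s+\sum_kc_k(s)U_j^\top f_k(U_js)$, where $c_k=\theta\pi_k/800$. Each $c_k$ is a smooth function of the averages $e_l$. So $\|\nabla c_k\|\le C_J/\sqrt n$ and $\|\nabla^2c_k\|_\op\le C_J/n$, while $\|U_j^\top f_k(U_js)\|\le20\sqrt n$. Differentiation gives
\begin{align}
M_j'(s)&=I+U_j^\top\operatorname{diag}(f'(U_js))U_j+E,\qquad\operatorname{rank}E+\|E\|_\op\le C_J,\label{eq:firstder}\\
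\|M_j''(s)[v,v]\|&\le C_J\|v\|\big(\|U_jv\|_\infty+\|v\|/\sqrt n\big).\label{eq:secondder}
\end{align}
The normalization $y\mapsto y/|y|_2$ has derivative $(I-yy^\top/\|y\|^2)/|y|_2$. Its second derivative has norm $O(n^{-1/2})$ on $|y|_2\ge1/4$. By the chain rule, the first two derivatives of $s_j$ are bounded by $C_J$ on the stated ball.

(c) Let $A_j(x)$ be the Jacobian of $s_j$ at $x$. It depends only on $x$ and $U_1,\dots,U_{j-1}$. For group $j$, call $u$ \emph{$\zeta$-regular at $x$} if
\[
\max_{i<j}\|U_iA_i(x)u\|_\infty\le\zeta\qquad\text{and}\qquad|u^\top A_j(x)u-\tr A_j(x)/n|\le\zeta.
\]
This property is shared by $u$ and $-u$.

Fix $x$ and condition on $U_1,\dots,U_{j-1}$ having norm at most $10$. A vector of independent signs, divided by $\sqrt n$, is $\zeta/4$-regular except with probability $e^{-c'n}$, where $c'=c'(J,\zeta)>0$. This follows from the Hoeffding and Hanson--Wright inequalities. If the signs have sum $S$, flipping $|S|/2$ random entries of the majority sign gives a BCRD draw at squared distance $2|S|/n$. By Hoeffding's inequality again, a BCRD draw is $\zeta/2$-regular except with probability $e^{-c'n}$, for a smaller $c'$.

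The rows of $U_j$ are independent. So more than $\sqrt n$ of them fail with probability at most $2^ne^{-c'n^{3/2}}$. The sphere $|x|_2=1$ has a Euclidean $1/n$-net of size $e^{O(n\log n)}$, and each $A_i(x)$ is locally $C_J$-Lipschitz in operator norm. A union bound shows that, except with exponentially small probability, all but $\sqrt n$ rows of $U_j$ are $\zeta$-regular at $x$, for every $x$ and $j$.

Let $u$ be $\zeta$-regular and let $n^{-1/2}\le\zeta$. We claim that for $i\le j$ and $0\le g\le\Gamma$,
\begin{equation}\label{eq:linear}
\|s_i(x+gu)-s_i(x)-gA_i(x)u\|\le C_J\zeta.
\end{equation}
For $i=1$ this follows from the second-derivative bound for the normalization. If it holds for some $i<j$, then $v=s_i(x+gu)-s_i(x)$ has $\|v\|\le C_J$ and $\|U_iv\|_\infty\le C_J\zeta$. Taylor's theorem and Equation~\ref{eq:secondder} then give it for $i+1$.

Finally, put $\tau_j=\tr A_j(x)/n$, so that $\tau_1=1-1/n$. By Equation~\ref{eq:firstder} and the chain rule, with $s=s_j(x)$,
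\[
\tau_{j+1}=\frac{\tau_j+n^{-1}\sum_uf'(u\cdot s)\,u^\top A_j(x)u}{|M_j(s)|_2}+O(C_J/n)=\lambda_j(s)\tau_j+O(C_J\zeta).
\]
The last step uses the regularity of all but $\sqrt n$ rows of $U_j$. Thus $|\tau_j-a_j|\le C_J\zeta$. Taking the inner product with $u$ in Equation~\ref{eq:linear} proves (c).
\end{proof}

\begin{theorem}\label{thm:dmupper}
Let $\mu$ give equal weight to $R$ independent BCRD draws and their mirrors. With probability at least $1-e^{-n}$, the difference-in-means test has $\Delta\le C(\sqrt{n/R}+n^{-1/2})$.
\end{theorem}

\begin{proof}
Put $\eta=\sqrt{n/R}+n^{-1/2}$, which we may assume to be small, and let $\mu_0$ be BCRD. Halfspaces have VC dimension $n+1$. By the VC bound \citep[Theorem 8.3.23]{Vershynin} and the bounded differences inequality, $\mu$ and $\mu_0$ differ by at most $C\sqrt{n/R}$ on every halfspace, with the stated probability.

Let $\sigma(y)=|y-\bar y\mathbf 1|_2$. The Berry--Esseen theorem for sampling without replacement \citep{Hoglund} gives
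\[
\sup_r|\mu_0\{u\cdot y\ge r\}-\Phi(-r/\sigma(y))|\le Cn^{-1/2}\big(|y|_4/\sigma(y)\big)^3.
\]
The test is scale invariant. Its power is nondecreasing in $\beta$ because $(u-u')\cdot u\ge0$. So take $|z|_2=1$ and $y=z+\gamma u$. Then $|y|_4\le C$ and $|\sigma(y)-\sigma(z)|\le\gamma/\sqrt n$. Let $\sigma_0$ be a small constant.

Suppose $\sigma(z)<\sigma_0$. By Chebyshev's inequality under $\mu_0$, the test rejects whenever $u\cdot y\ge\gamma/2$. This happens with probability at least $1-8\sigma_0^2/\gamma^2-C\eta\ge\Phi(\gamma-q)-C\eta$.

Suppose $\sigma(z)\ge\sigma_0$. By the normal approximation for $y$, the test rejects whenever $u\cdot y\ge\sigma(z)q+C\eta$. The approximation for $z$ then gives $\POW\ge\Phi(\gamma/\sigma(z)-q)-C\eta$. Since $\sigma(z)\le1$, the result follows.
\end{proof}

\begin{theorem}\label{thm:dmlower}
Assume Equation~\ref{eq:condition}. For every design of size $R$, the difference-in-means test has $\Delta\ge c\min\{1,\sqrt{n/R}\}-Cn^{-1/3}$.
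\end{theorem}

\begin{proof}
Put $\delta=\max\{\Delta,0\}+n^{-1/3}$. Lemma~\ref{lem:spectrum} gives $\delta\le\Delta+Cn^{-1/3}$ and $\rho\le m+\sqrt{2/n}\le C\delta$. It suffices to prove that $R\ge cn/\delta^2$ when $\delta$ is below a small constant. The three lemmas that follow this proof are stated in this setting.

We use the noncommutative little Grothendieck inequality \citep[Theorem A.1]{Haagerup}. It states that for a linear map $\Lambda$ from the complex $n\times n$ matrices, with the operator norm, to a Hilbert space, there are positive semidefinite $S_1,S_2$ of trace one with
\[
\|\Lambda A\|^2\le\|\Lambda\|^2\{\tr(S_1A^*A)+\tr(S_2AA^*)\}.
\]
Take $\Lambda A=u^\top Au-\tr A/n\in L^2(\mu)$. Lemma~\ref{lem:quadratic}, applied to the symmetrized real and imaginary parts of $A$, gives $\|\Lambda\|^2\le C\delta$.

The matrix $\operatorname{Re}(S_1+S_2)+\Sigma$ is positive semidefinite with trace three. Its eigenspaces with eigenvalue at most $6/n$ span a space $V_0$ of dimension $d_0\ge n/2$. For every subspace $V\subseteq V_0$, with projection $P$, we have
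\begin{equation}\label{eq:V0}
\|P\Sigma P\|_\op\le\frac6n,\qquad\|P\Sigma P\|^2\le\frac6n,\qquad
\Var_\mu(u^\top Au)\le\frac{C\delta}n\|A\|^2,
\end{equation}
the last for all real symmetric $A=PAP$.

Let $T_V=\int(Pu)^{\otimes4}d\mu$, and let $Q_V$ be the fourth cumulant tensor of $Pu$. This is $T_V$ minus the three pairings of $P\Sigma P$ with itself, so $\|T_V-Q_V\|\le18/n$. Lemma~\ref{lem:cumulant} shows that
\begin{equation}\label{eq:key}
\|Q_V\|^2\le C\delta\big(\|Q_V\|_{(1)}+\delta/n\big)\qquad\text{for every }V\subseteq V_0.
\end{equation}

We now remove the directions that make $\|Q_V\|_{(1)}$ large. For $0\le k\le d_0$, let $F(k)$ be the minimum of $\|Q_V\|^2$ over $V\subseteq V_0$ of dimension $k$. Choose $k$ to maximize $(d_0+1-k)F(k)$, and put $j=\lfloor(d_0+1-k)/2\rfloor$. Then $k+j\le d_0$ and $F(k+j)\le2F(k)$.

Take $V'$ attaining $F(k+j)$, and view $Q_{V'}$ as a matrix with one row index. Let $V$ be the orthogonal complement in $V'$ of its $j$ leading left singular vectors. Since $Q_V$ is the restriction of $Q_{V'}$ to $V$, we have $\|Q_V\|_{(1)}^2\le2F(k)/(j+1)$. Equation~\ref{eq:key} gives
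\[
F(k)\le C\delta\big(\sqrt{F(k)/(j+1)}+\delta/n\big).
\]
Hence $(d_0+1-k)F(k)\le2(j+1)F(k)\le C\delta^2$. By the choice of $k$, $F(\lceil n/4\rceil)\le C\delta^2/n$.

As $\delta^2\ge1/n$, some $V$ of dimension $\lceil n/4\rceil$ therefore has $\|T_V\|^2\le C\delta^2/n$. Lemma~\ref{lem:quadratic} gives $\tr(P\Sigma)\ge1/4-C\delta\ge1/8$ for its projection $P$. As in Equation~\ref{eq:Tnorm}, this implies $\|T_V\|^2\ge8^{-4}/(2R)$. Thus $R\ge cn/\delta^2$.
\end{proof}

The remaining lemmas use a two-stage prior. Let $P$ be any orthogonal projection and $Z$ a standard normal vector. Let $B=B(Z)$ be a symmetric matrix with zero diagonal and $\|B\|_\op\le1/4$. Given $Z$, let $z$ be normal with mean $PZ/\sqrt2$ and covariance $\Omega=I-P/2+B$. The eigenvalues of $\Omega$ lie in $[1/4,5/4]$. Given $Z$, the variable $u\cdot z$ has mean $m_u$ and variance $\sigma_u^2+b_u$, where
\[
m_u=Pu\cdot Z/\sqrt2,\qquad\sigma_u^2=1-\|Pu\|^2/2,\qquad b_u=u^\top Bu.
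\]
Define
\[
G(r)=\int\mathbb P(u\cdot z>r\mid Z)\,d\mu,\qquad
\epsilon=|G(q)-\alpha|+|G'(q)+\phi(q)|+|G'(q-\gamma)+\phi(q-\gamma)|.
\]

For functions $F_1,F_2$ with two bounded derivatives,
\begin{equation}\label{eq:cov}
|\Cov(F_1(m_u),F_2(m_{u'}))|\le
\begin{cases}
\|F_1'\|_\infty\|F_2'\|_\infty\,|u^\top Pu'|&\text{always},\\
\|F_1''\|_\infty\|F_2''\|_\infty\,(u^\top Pu')^2&\text{if $F_1,F_2$ are even}.
\end{cases}
\end{equation}
To see this, differentiate with respect to the covariance of the two normal arguments. The first two derivatives are $\E[F_1'F_2']$ and $\E[F_1''F_2'']$. For even functions, the first vanishes at covariance zero.

If $B=0$, then $\E G(r)=\Phi(-r)$. The mirror property lets us replace each integrand in $G$ and $G'$ by its even part in $m_u$, so Equation~\ref{eq:cov} gives $\E\epsilon^2\le C\rho^2$. A general $B$ changes $G$ and $G'$ by at most $C\int|b_u|\,d\mu$. Therefore
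\begin{equation}\label{eq:eps}
\E\epsilon^2\le C\Big(\rho^2+\E\int b_u^2\,d\mu\Big).
\end{equation}

\begin{lemma}\label{lem:linearize}
For every two-stage prior,
\[
\E\int h(u\cdot z)\,d\mu-\E h(N)\le C\Big\{\delta+\Big(\delta\,\E\int b_u^2\,d\mu\Big)^{1/2}+\E\epsilon^2\Big\}.
\]
\end{lemma}

\begin{proof}
Since $B$ has zero diagonal, the conditional law of each $z_i$ does not involve $B$, and each $z_i$ is standard normal. Apply the Poincar\'e inequality first given $Z$ and then to the conditional mean. This gives $\Var|z|_2^2+\Var|z|_4^4\le C/n$. With $g=\gamma(1+n^{-1/3})$ and $y=z+gu$, Equation~\ref{eq:average} yields $\E\POW\ge\Phi(\gamma-q)-C\delta$.

Let $\phi_u$ be the normal density with mean $m_u$ and variance $\sigma_u^2$. Put $\Xi(r)=\int\phi_u(r)u\,d\mu$ and $\Xi^*=\sup_{0\le r\le q+1}\|\Xi(r)\|$. Since $\E\phi_u=\phi$ and $\int u\,d\mu=0$, both $\Xi$ and $\Xi'$ have mean zero. By Equation~\ref{eq:cov} and Cauchy--Schwarz, their mean squared norms are at most $C\rho^2$. Hence
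\[
\E\,\Xi^{*2}\le C\int_0^{q+1}\E\big(\|\Xi\|^2+\|\Xi'\|^2\big)\,dr\le C\rho^2.
\]
Put $\omega^2=\rho^2+\Xi^{*2}+\rho\int b_u^2\,d\mu$. We will show that
\begin{equation}\label{eq:conditional}
\E[\POW\mid Z]\le G(q-\gamma)-\kappa\{G(q)-\alpha\}+C(\omega+\epsilon^2+n^{-1/3}).
\end{equation}
The lemma follows by taking expectations, since $\E h(N)=\kappa\alpha-\Phi(\gamma-q)$ and $\rho\le C\delta$.

Condition on $Z$. We may assume that $\epsilon$ is below a small constant, as Equation~\ref{eq:conditional} is otherwise trivial. The derivatives $G'$ and $G''$ are bounded by $C$. So the solution of $G(q^*)=\alpha$ satisfies $q^*-q=\{G(q)-\alpha\}/\phi(q)+O(\epsilon^2)$ and lies in $(0,q+1)$. Moreover $G(r)-\alpha\ge c(q^*-r)$ for $0\le r\le q^*$. Outcomes with $u\cdot y\ge q^*$ contribute to the power at most
\[
G(q^*-g)=G(q-\gamma)-\kappa\{G(q)-\alpha\}+O(\epsilon^2+n^{-1/3}).
\]
By the mirror property, the test never rejects when $u\cdot y\le0$.

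It remains to bound rejections with $0<u\cdot y<q^*$. Fix $u$ and condition also on $u\cdot y=r$. Then $y$ is normal with mean $PZ/\sqrt2+v$ and covariance $\widetilde\Omega$, where
\[
v=gu+a\Omega u,\qquad a=\frac{r-g-m_u}{u^\top\Omega u},\qquad
\widetilde\Omega=\Omega-\frac{\Omega uu^\top\Omega}{u^\top\Omega u}.
\]
Put $\ell_u^2=u^\top\Sigma u+u^\top\Omega\Sigma\Omega u$, so that $\int\ell_u^2\,d\mu\le3\rho^2$. On the set $\mathcal U=\{u':|u'^\top\Omega u|\le1/8\}$, the conditional variance of $u'\cdot y$ is at least $3/16$. Let $\widetilde\phi_{u'}$ be its conditional density. The $p$-value is at least $F=\mu\{u'\in\mathcal U:u'\cdot y\ge r\}$.

Normal tails and densities are Lipschitz in the mean and variance when the variance is bounded below. Also $\ind{u'\notin\mathcal U}\le8|u'^\top\Omega u|$. Hence
\[
|\E F-G(r)|\le C\int\big(|u'\cdot v|+|u'^\top\Omega u|\big)\,d\mu(u')\le C(1+|a|)\ell_u.
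\]
For the variance of $F$, expand each indicator in Hermite polynomials. The terms of degree at least two contribute at most $C\iint(u'^\top\widetilde\Omega u'')^2\,d\mu\,d\mu\le C\rho^2$. The linear terms contribute at most $C\|\int_{\mathcal U}\widetilde\phi_{u'}(r)u'\,d\mu\|^2$. The last integral equals $\Xi(r)+\int k(u')u'\,d\mu$, where
\[
|k(u')|\le C\big(|b_{u'}|+|u'\cdot v|+|u'^\top\Omega u|\big),\qquad
\Big\|\int k(u')u'\,d\mu\Big\|^2\le\|\Sigma\|_\op\int k^2d\mu.
\]
As $\|\Sigma\|_\op\le\rho\le1$, we obtain $\E\{F-G(r)\}^2\le C(1+a^2)(\omega^2+\ell_u^2)$.

Rejection requires $G(r)-F\ge c(q^*-r)$. The density of $u\cdot y$ at $r$, multiplied by $1+a^2$, is bounded by $C$. By Chebyshev's inequality, the probability of rejection with $0<u\cdot y<q^*$ is at most
\[
C\int_0^{q^*}\min\Big\{1,\frac{\omega^2+\ell_u^2}{(q^*-r)^2}\Big\}\,dr\le C(\omega+\ell_u).
\]
Integrating over $u$ proves Equation~\ref{eq:conditional}.
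\end{proof}

\begin{lemma}\label{lem:quadratic}
Every real symmetric $A$ with $\|A\|_\op\le1$ satisfies
\[
|\tr(A\Sigma)-\tr A/n|+\int(u^\top Au-\tr A/n)^2\,d\mu\le C\delta.
\]
\end{lemma}

\begin{proof}
Call the two terms $I_1$ and $I_2$. Both are at most $4$. Take $P=0$ and $B=\pm\tau(A-\operatorname{diag}A)$ with $\tau\le1/8$. Since $u_i^2=1/n$, we have $b_u=\pm\tau(u^\top Au-\tr A/n)$. Choose the sign so that $\int b_u\,d\mu\ge0$. Taylor expansion in the variance gives
\[
\E h(\sqrt{1+b}\,N)=\E h(N)+\tfrac12h_2b+\tfrac18h_4b^2+O(|b|^3),
\]
and likewise $\epsilon\le C(\tau I_1+\tau^2I_2)$. By Lemma~\ref{lem:linearize},
\[
\tfrac12h_2\tau I_1+\tfrac18h_4\tau^2I_2\le C\big(\delta+\tau\sqrt{\delta I_2}+\tau^2I_1+\tau^3I_2\big).
\]
Both $h_2$ and $h_4$ are positive. For a small constant $\tau$, it follows that $I_1+I_2\le C(\delta+\sqrt{\delta I_2})$. This implies the claim.
\end{proof}

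The last lemma chooses the second-stage covariance to correlate with a Hessian computed at the first stage. This idea comes from the optimization of spin glasses \citep{Subag}. The spectral truncation is of the kind used for noncommutative Khintchine inequalities \citep{HM}.

\begin{lemma}\label{lem:cumulant}
If a subspace $V$ satisfies Equation~\ref{eq:V0}, then $\|Q_V\|^2\le C\delta(\|Q_V\|_{(1)}+\delta/n)$.
\end{lemma}

\begin{proof}
Write $Q=Q_V$ and $T=T_V$. As $\delta^2\ge1/n$, we may assume $\|Q\|\ge36/n$. Then $\langle T,Q\rangle\ge\|Q\|^2/2$ and $\|T\|\le2\|Q\|$.

Viewed as a matrix with two row indices, $Q$ is symmetric and is supported on the symmetric matrices $A=PAP$. Its quadratic form there is $\Var_\mu(u^\top Au)-2\tr(A\Sigma A\Sigma)$. So Equation~\ref{eq:V0} gives $\|Q\|_{(2)}\le C\delta/n$. It is enough to prove $\|Q\|^2\le C\delta s$, where $s=\max\{\|Q\|_{(1)},\|Q\|_{(2)}\}$.

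Use the two-stage prior with $P$ the projection onto $V$. By the mirror property we may replace $h$ by its even part. Let $\Theta(x,v)=\E h(x+\sqrt vN)$, so that $\partial_v\Theta=\frac12\partial_x^2\Theta$. All derivatives of $\Theta$ are bounded for $v\ge1/4$, and $\E\,\partial_x^k\Theta(m_u,\sigma_u^2)=h_k$ for $k=2,4$. Define
\[
\eta_u=\partial_x^2\Theta(m_u,\sigma_u^2)-h_2,\qquad Y=\int\eta_u\,(Pu)(Pu)^\top d\mu.
\]
Each $\eta_u$ is a centered even function of $m_u$. Equations~\ref{eq:V0} and \ref{eq:cov} give
\begin{equation}\label{eq:Y}
\E\Big(\int\eta_u\,d\mu\Big)^2\le\frac Cn,\qquad\E\|Y\|^2\le C\|T\|^2\le C\|Q\|^2.
\end{equation}

Let $A=A(Z)$ be symmetric with $A=PAP$ and $\|A\|_\op\le1$, and take $B=(A-\operatorname{diag}A)/8$. Lemma~\ref{lem:quadratic} gives $|\int b_u\,d\mu|+\int b_u^2\,d\mu\le C\delta$ for every $Z$. By Lemma~\ref{lem:linearize} and Equation~\ref{eq:eps},
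\[
\E\int\{\Theta(m_u,\sigma_u^2+b_u)-\Theta(m_u,\sigma_u^2)\}\,d\mu\le C\delta.
\]
Taylor expansion gives $\E\int\eta_ub_u\,d\mu\le C\delta$. Since $8b_u=u^\top Au-\tr A/n$, the first part of Equation~\ref{eq:Y} implies
\begin{equation}\label{eq:dual}
\E\langle Y,A\rangle\le C\delta.
\end{equation}

Now let $W=Q(Z,Z,\cdot,\cdot)-\E Q(Z,Z,\cdot,\cdot)$. Two Gaussian integrations by parts give $\E[\eta_u\,u^\top Wu]=\frac12h_4Q(u,u,u,u)$. Hence
\[
\E\langle Y,W\rangle=\tfrac12h_4\langle T,Q\rangle\ge\tfrac14h_4\|Q\|^2.
\]
By Wick's formula, $\E\tr W^4$ is a sum of $60$ contractions of four copies of $Q$. The centering excludes self-contractions. The trace joins copy 1 to both copies 2 and 4, so $1\le a\le3$ in Equation~\ref{eq:four}. As $\|Q\|_{(3)}=\|Q\|_{(1)}$, we get $\E\tr W^4\le60s^2\|Q\|^2$.

For $L>0$, let $W_L$ be $W$ with its eigenvalues truncated to $[-Ls,Ls]$. Since $(|x|-Ls)_+\le x^2/(Ls)$, we have $\E\|W-W_L\|^2\le60\|Q\|^2/L^2$. Apply Equation~\ref{eq:dual} to $W_L/(Ls)$, and use Equation~\ref{eq:Y} and Cauchy--Schwarz for the remainder:
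\[
\tfrac14h_4\|Q\|^2\le\E\langle Y,W_L\rangle+\E\langle Y,W-W_L\rangle\le C\delta Ls+C\|Q\|^2/L.
\]
Taking $L$ to be a large constant gives $\|Q\|^2\le C\delta s$.
\end{proof}

\end{document}
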